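# The Shortest Ladder: A Cube-Root Law for Hierarchical Decompositions in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ladder decomposition writes a smooth invertible target function as its linearization followed by residual levels that are close to the identity. Suppose that the target is $M_2$-smooth on a ball of radius $R$ and that its inverse is $M_1$-Lipschitz, and let $\kappa=M_1M_2R$. The known construction, which passes through the dilations of the target, uses $\lceil\kappa/\eta\rceil$ levels with $\eta$-Lipschitz residuals. This paper asks how many levels are necessary. On the line, the answer is easily seen to be logarithmic in $\kappa$. We prove that in the plane it is $\Theta(\kappa^{1/3}/\eta)$, with absolute constants. We also determine the joint dependence on $\kappa$ and the bi-Lipschitz distortion of the target. The optimal ladder follows a path of quasiconformal maps, whose length is controlled by an isoperimetric estimate for the graph of the target. As a consequence, a single hierarchical model can label every data instance $x$ after $O((1+M_1M_2|x|)^{1/3}/\eta)$ levels, and one target shows that this is optimal at all scales simultaneously.

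**Keywords:** ladder decomposition, residual network, depth, early exit, quasiconformal map

## 1. Introduction

This paper determines, up to absolute constants, the number of near-identity levels needed to represent a smooth invertible function of two variables.

### 1.1 Background

The hierarchical learning model of Asadi (2024) is built on the following decomposition. Let $B_R^m$ be the open ball of radius $R$ about the origin in $\mathbb R^m$. Let $T:B_R^m\to\mathbb R^m$ satisfy $T(0)=0$ and have an $M_2$-Lipschitz Jacobian $J_T$ and an $M_1$-Lipschitz inverse. Its *dilations* are $T_{[\gamma]}(x):=T(\gamma x)/\gamma$, with $T_{[0]}(x):=J_T(0)x$. Theorem 25 of that paper gives

$$\big\|T_{[\gamma']}\circ T_{[\gamma]}^{-1}-\mathrm{id}\big\|_{\rm Lip}\le(\gamma'-\gamma)\kappa,\qquad \kappa:=M_1M_2R,$$

for $0\le\gamma\le\gamma'\le1$. Hence $T$ can be reached from $T_{[0]}$ by $\lceil\kappa/\eta\rceil$ levels with $\eta$-Lipschitz residuals.

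The parameter $\kappa$ is the ratio of the size of the domain to the scale $1/(M_1M_2)$ at which $T$ is guaranteed to be roughly affine. It is large when the data span many scales, which is the setting the model is designed for. The dependence on $\kappa$ therefore decides how deep the model must be. We ask:

*How short can a ladder from $T_{[0]}$ to $T$ be, if its intermediate maps need not all be dilations?*

### 1.2 Overview of the Contributions

Let $d_\eta(T)$ be the least number of levels with $\eta$-Lipschitz residuals that lead from $T_{[0]}$ to $T$, where $0<\eta<1$. Assume that $\kappa\ge1$. For small $\eta$, no choice of dilation scales improves on the order $\kappa/\eta$ in the worst case (Proposition 9). On the line, an elementary construction achieves the optimal order $\log(1+\kappa)/\eta$ (Proposition 10). Our main results concern the plane.

**The cube-root law** Theorems 12 and 19 show that, for $m=2$,

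$$\sup_T d_\eta(T)\asymp\frac{(M_1M_2R)^{1/3}}{\eta}.$$

The exponent can be read off an example. Twisting the unit disc $N$ times takes about $N/\eta$ levels, and such a twist has $M_1\asymp N$ and $M_2\asymp N^2$. The main work is to prove that no target is harder.

**The role of the distortion** Suppose also that $T$ is $M_0$-Lipschitz with $M_0M_1\le\Delta$, where $\Delta\ge2$. The same theorems give, uniformly in all three parameters,

$$\sup_T d_\eta(T)\asymp\frac{\Lambda}{\eta},\qquad \Lambda:=N\log\frac{2\kappa}{N^3},\qquad N:=\min\{\Delta^{1/2},\kappa^{1/3}\}.\tag{1}$$

For bounded distortion, the dependence on $M_2R$ thus drops from linear to logarithmic.

**The complexity of a data instance** In Asadi's model, an instance leaves the network at a level that computes a suitable dilation of $T$. With geometric scales, the index of this level is logarithmic in $|x|$, but the bounds on the residuals grow geometrically. Corollary 20 identifies the cost of inference when all residuals are held to the same tolerance. In the plane, it grows as $|x|^{1/3}$, and this rate is attained by a model that still computes the dyadic dilations at designated levels.

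### 1.3 Related Work

Hardt and Ma (2017) studied near-identity factorizations of matrices. Bartlett et al. (2018) introduced the dilation argument for nonlinear maps and obtained $d$ residuals with Lipschitz norms $O((\log d)/d)$. Asadi (2024) improved this to $\kappa/d$, which is the best previous bound for this class that we know of. Residuals with Lipschitz norm below one also define the invertible residual networks of Behrmann et al. (2019). Zhang et al. (2020) obtain representations by such networks after doubling the dimension, whereas the dimension is fixed here. Cheng et al. (2026) develop the interpretation of minimal depth as a geodesic distance between diffeomorphisms.

A related literature factors bi-Lipschitz maps into maps with bi-Lipschitz constants close to one; see Fletcher and Markovic (2012) and David et al. (2024). That requirement is weaker than ours, since it places no cost on rotation. Spirals are the classical test cases there (Freedman and He, 1988; Gutlyanskiĭ and Martio, 2001), and our lower bounds use smoothed spirals.

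The upper bound borrows several ideas. Deforming a planar map by varying its Beltrami coefficient is classical (Ahlfors and Bers, 1960). The use of holomorphic dependence to control stretching and rotation together comes from Astala et al. (2015). Deducing continuity estimates from isoperimetric inequalities goes back to Morrey; see Lytchak and Wenger (2017) for a general form. Our contribution is an isoperimetric estimate for the graph of the target, based on the interpolation inequality of Landau (1913), and a path on which this estimate gives the optimal length.

### 1.4 Organization of This Paper

Section 2 collects definitions and standard tools. Section 3 treats dilations and the line, and proves the planar lower bound. Section 4 constructs the new decomposition, and Section 5 bounds its length. Section 6 studies early exits, and Section 7 concludes.

## 2. Preliminaries and Notation

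We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The spectral norm is $\|\cdot\|$, and $\operatorname{len}$ denotes one-dimensional Hausdorff measure. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbb D$ for the open unit disc. If $c\in\mathbb C$ and $A$ is real-linear, then $cA$ is the map $v\mapsto c\cdot(Av)$.

**Definition 1 (Target Class)** *Let $\kappa\ge1$ and $2\le\Delta\le\infty$. The class $\mathcal T_m(\kappa,\Delta)$ consists of the injective differentiable maps $T:B_R^m\to\mathbb R^m$ with $T(0)=0$ for which $T$, $T^{-1}$ and $J_T$ are Lipschitz with constants $M_0$, $M_1$ and $M_2$, where $M_1M_2R\le\kappa$ and $M_0M_1\le\Delta$.*

**Definition 2 (Ladder and Depth)** *Let $0<\eta<1$. An $\eta$-ladder for $T$ is a sequence of maps on $B_R^m$,*

$$h_0=T_{[0]},\qquad h_k=h_{k-1}+\psi_k\circ h_{k-1}\quad(1\le k\le d),\qquad h_d=T,$$

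*in which each $\psi_k:\mathbb R^m\to\mathbb R^m$ is $\eta$-Lipschitz. The least possible $d$ is the depth $d_\eta(T)$.*

Replacing $T$ by $M_1T(R\,\cdot)/R$ does not change its depth. Unless stated otherwise, we therefore assume that $R=1$ and

$$|x-y|\le|T(x)-T(y)|\le\Delta|x-y|,\qquad\|J_T(x)-J_T(y)\|\le\kappa|x-y|.\tag{2}$$

Ladders will be obtained by discretizing paths.

**Definition 3 (Speed and Distance)** *Let $(F_t)$ be a family of injective maps $X\to\mathbb R^m$, continuous and piecewise $C^1$ in $t$ at each point of $X$. It has speed at most $\lambda(t)$, and length at most $\int\lambda(t)\,dt$, if*

$$|\partial_t(F_t(x)-F_t(y))|\le\lambda(t)|F_t(x)-F_t(y)|\quad\text{for all }x,y\in X.$$

*The infimum of the lengths of paths from $F$ to $G$ is denoted by $\operatorname{dist}_X(F,G)$.*

This distance is symmetric and satisfies the triangle inequality. In the plane, a speed bound is a bound on $|\partial_t\log(F_t(x)-F_t(y))|$.

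**Lemma 4 (Discretization)** *On $X$, the map $G$ can be obtained from $F$ by at most $1+\operatorname{dist}_X(F,G)/\log(1+\eta)$ levels with $\eta$-Lipschitz residuals.*

**Proof** Let $d$ be the integer part of this bound. Some path from $F$ to $G$ can be cut into $d$ pieces of length at most $\log(1+\eta)$. On such a piece $[t,t']$, Grönwall's inequality for $\xi(t):=F_t(x)-F_t(y)$ gives $|\xi(t')-\xi(t)|\le\eta|\xi(t)|$. Thus $F_{t'}\circ F_t^{-1}-\mathrm{id}$ is $\eta$-Lipschitz on $F_t(X)$. Kirszbraun's theorem extends it to $\mathbb R^m$ with the same constant. ∎

The *dilatation* of a planar map at a point is the ratio of the larger to the smaller singular value of its Jacobian. A *quasiconformal* map is an orientation-preserving homeomorphism in $W^{1,2}_{\rm loc}$ with essentially bounded dilatation. Such maps have quasiconformal inverses and almost everywhere nonsingular Jacobians. They preserve null sets and obey the chain rule and the change of variables formula. If the dilatation equals one almost everywhere, the map is holomorphic. These facts and the next two lemmas can be found in Astala et al. (2009, Chapters 2, 3 and 5).

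**Lemma 5 (Ahlfors–Bers)** *Let $\nu_\zeta(w)$ be measurable in $w\in\mathbb C$ and holomorphic in $\zeta$, with $|\nu_\zeta(w)|\le k<1$, and let $w_0\neq0$. There is a unique quasiconformal $g_\zeta:\mathbb C\to\mathbb C$ that fixes $0$ and $w_0$ and satisfies $\bar\partial g_\zeta=\nu_\zeta\,\partial g_\zeta$ almost everywhere. For each $w$, the function $\zeta\mapsto g_\zeta(w)$ is holomorphic.*

**Lemma 6 (Koebe)** *Let $\varphi$ be injective and holomorphic on $\mathbb D$, with $\varphi(0)=0$. Then $\varphi(\mathbb D)$ contains the disc of radius $|\varphi'(0)|/4$ about $0$, and $\frac29|\varphi'(0)|\le|\varphi(1/2)|\le2|\varphi'(0)|$.*

For the following inequality, see Evans and Gariepy (1992, Chapter 5).

**Lemma 7 (Relative Isoperimetric Inequality)** *Every open set $E\subset\mathbb D$ satisfies*

$$\min\{\operatorname{area}(E),\operatorname{area}(\mathbb D\setminus E)\}\lesssim\operatorname{len}(\partial E\cap\mathbb D)^2.$$

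We also need a quantitative form of the Teichmüller–Wittich theorem.

**Lemma 8 (Local Distortion)** *Let $\Phi$ be quasiconformal on $\{|\xi|<\rho\}$, with $\Phi(0)=0$ and dilatation at most $1+|\xi|/\rho$. Then $|\Phi(\xi)|\asymp(|\xi|/\rho)\,|\Phi(\rho/2)|$ for $|\xi|<\rho/2$.*

**Proof** Take $\rho=1$ and $0<r=|\xi|<1/2$. Let $\mathfrak m$ be the modulus of the ring $\Phi(\{r<|\cdot|<1/2\})$, normalized so that a round annulus has modulus equal to the logarithm of the ratio of its radii. The length–area inequalities for rings (Lehto and Virtanen, 1973, Section V.6) give

$$\int_r^{1/2}\frac{dt}{t(1+t)}\le\mathfrak m\le\int_r^{1/2}\frac{1+t}{t}\,dt.$$

Hence $e^{\mathfrak m}\asymp1/r$.

Let $a_t$ and $b_t$ be the minimum and maximum of $|\Phi|$ on the circle of radius $t$. Monotonicity of the modulus gives $a_{1/2}/b_r\le e^{\mathfrak m}\le b_{1/2}/a_r$. Since the dilatation is at most $2$, local quasisymmetry (Astala et al., 2009, Section 3.6) gives $b_t\lesssim a_t$ for $t\le1/2$. The statement follows. ∎

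## 3. Lower Bounds on the Depth

We first show that the dilations cannot be made more efficient by a better choice of scales.

**Proposition 9** *For every $m$, there is $T\in\mathcal T_m(\kappa,3)$ with the following property. If $\eta<1/7$, then every $\eta$-ladder for $T$ that consists only of dilations has at least $\kappa/(14\eta)$ levels.*

**Proof** Let $T(x):=(2x_1+(1-\cos\kappa x_1)/\kappa,\,x_2,\dots,x_m)$. For $\gamma\ne\gamma'$, put $p:=\kappa(\gamma+\gamma')/2$ and $q:=\kappa|\gamma'-\gamma|/2$. Differentiating along the first axis gives

$$\big\|T_{[\gamma']}\circ T_{[\gamma]}^{-1}-\mathrm{id}\big\|_{\rm Lip}\ge\tfrac23\sup_{0\le t\le1}|\cos(pt)\sin(qt)|.$$

Let $t_0:=\min\{1,1/q\}$. At one of the points $t_0$ and $t_0/2$, we have $|\cos(pt)|\ge1/2$. The right side is therefore at least $\frac13\sin(\frac12\min\{q,1\})\ge\frac17\min\{q,1\}$. Thus consecutive scales differ by at most $14\eta/\kappa$. ∎

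### 3.1 One-Dimensional Functions

On the line, the familiar device of taking roots of the derivative is exactly optimal in the worst case.

**Proposition 10** *The maximum of $d_\eta$ over $\mathcal T_1(\kappa,\infty)$ is $d:=\lceil\log(1+\kappa)/\log(1+\eta)\rceil$.*

**Proof** By (2), the function $f:=T'/T'(0)$ takes values in $[1/(1+\kappa),1+\kappa]$. Let $h_k(x):=T'(0)\int_0^xf^{k/d}$. The derivative of $h_k\circ h_{k-1}^{-1}$ lies in $[1/(1+\eta),1+\eta]$, so these maps form an $\eta$-ladder. Conversely, $T(x)=x+\kappa x|x|/2$ has $T_{[0]}=\mathrm{id}$ and Lipschitz norm $1+\kappa$, and each level multiplies the Lipschitz norm by at most $1+\eta$. ∎

### 3.2 Two-Dimensional Functions

In the plane, a level must also turn vectors. Stretching accumulates multiplicatively across levels, but turning accumulates only additively.

**Lemma 11 (Winding)** *Let $m=2$, and let $\omega(r)$ be a continuous argument of $T(r)$ for $0<r<1$. Then $d_\eta(T)\ge(\sup\omega-\inf\omega)/(\pi\eta)$.*

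**Proof** For any $\eta$-ladder, the ratios

$$q_k(r):=\frac{h_k(r)-h_k(0)}{h_{k-1}(r)-h_{k-1}(0)}$$

satisfy $|q_k-1|\le\eta$. Their principal arguments are continuous and bounded in absolute value by $\arcsin\eta\le\pi\eta/2$. The product of the ratios is $T(r)/T_{[0]}(r)$, and the argument of $T_{[0]}(r)$ is constant. Hence $\omega$ stays within $d\pi\eta/2$ of a constant. ∎

**Theorem 12** *With $\Lambda$ as in (1), there is $T\in\mathcal T_2(\kappa,\Delta)$ such that $d_\eta(T)\ge\Lambda/(8\pi\eta)$ for all $0<\eta<1$.*

**Proof** Let $\beta:=N/4$ and $\rho:=N^3/\kappa$. We do not impose the normalization $M_1=1$ here. On $\mathbb D$, define

$$T(z):=ze^{i\omega(z)},\qquad\omega(z):=\frac\beta2\log\Big(1+\frac{|z|^2}{\rho^2}\Big).$$

Since $\nabla\omega=\beta z/(\rho^2+|z|^2)$, we have

$$|z||\nabla\omega|\le\beta,\qquad|\nabla\omega|\le\frac\beta{2\rho},\qquad|z|\|\nabla^2\omega\|\le\frac\beta{2\rho}.$$

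The map $T$ is a bijection of $\mathbb D$ with inverse $ze^{-i\omega(z)}$. We may therefore take $M_0=M_1=1+\beta$ and $M_2=\beta(3+\beta)/(2\rho)$. As $\Delta\ge2$ and $N\ge1$,

$$M_0M_1\le(1+\sqrt\Delta/4)^2\le\Delta,\qquad M_1M_2\le\frac{65N^3}{128\rho}\le\kappa.$$

Finally, $\sup\omega-\inf\omega=\frac N8\log(1+\rho^{-2})\ge\frac N8\log(2/\rho)=\Lambda/8$. Lemma 11 completes the proof. ∎

## 4. The Proposed Decomposition

Let $T$ be a planar map satisfying (2). After composing with a reflection, we may assume that $\det J_T>0$. In this section and in Subsection 5.1, we also assume that

$$2\le\Delta\le17\kappa^3.\tag{3}$$

This restriction is removed in Subsection 5.2. Set

$$\delta:=\frac1{40\kappa},\qquad r_0:=\frac{\delta}{6\Delta},\qquad X:=\{|z|<1-\delta\}.$$

By (3), the numbers $\log\Delta$, $\log(1/\delta)$ and $\log(1/r_0)$ are all $O(\log2\kappa)$.

The path has two main stages. The first deforms $T$ into a holomorphic map by raising the singular values of its Jacobian to a common value. The second follows the dilations of that holomorphic map.

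Write the polar decomposition as $J_T=e^{i\theta}P$, where $e^{i\theta}=\partial T/|\partial T|$ and $P$ is symmetric with eigenvalues in $[1,\Delta]$. For $\zeta\in\mathbb C$, define

$$A_\zeta:=e^{i\theta}\Big(P+\frac{\zeta-1}{\Delta-1}(\Delta I-P)\Big)=\frac{\Delta-\zeta}{\Delta-1}J_T+\frac{(\zeta-1)\Delta}{\Delta-1}e^{i\theta}I.\tag{4}$$

Thus $A_1=J_T$, while $A_\Delta$ is multiplication by a complex number.

**Lemma 13** *Let $1\le s\le\Delta$ and $|\zeta-s|<s/2$. For all $v\in\mathbb C$ and $x,z\in\mathbb D$,*

$$\tfrac12\max\{|J_Tv|,s|v|\}\le|A_\zeta v|\le\tfrac32\Delta|v|,\tag{5}$$

$$0<\det A_\zeta\lesssim\det J_T+s\|J_T\|+s^2,\tag{6}$$

$$\|A_\zeta(z)A_\zeta(x)^{-1}-I\|\le10\kappa|z-x|.\tag{7}$$

**Proof** The matrix $e^{-i\theta}A_s$ has the same eigenvectors as $P$. An eigenvalue $\sigma$ of $P$ is replaced by $\sigma+(s-1)(\Delta-\sigma)/(\Delta-1)$. This expression is symmetric in $\sigma$ and $s$, and it lies between $\max\{\sigma,s\}$ and $\min\{\sigma+s,\Delta\}$. Moreover,

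$$|(A_\zeta-A_s)v|\le|\zeta-s||v|\le\tfrac12|A_sv|.$$

These facts give (5) and (6).

Since $\partial T$ is $\kappa$-Lipschitz and $|\partial T|\ge1$, the function $e^{i\theta}$ is $\kappa$-Lipschitz. The two coefficients on the right side of (4) have absolute values at most $2$ and $3s$. Hence $A_\zeta$ is $5s\kappa$-Lipschitz. Together with $\|A_\zeta^{-1}\|\le2/s$, this gives (7). ∎

The field $A_\zeta$ need not be a Jacobian, but it becomes one after multiplication by a complex-valued function. Define

$$G_\zeta(w):=\begin{cases}A_\zeta(z)J_T(z)^{-1}&\text{if }w=T(z),\ z\in\mathbb D,\\ I&\text{if }w\notin T(\mathbb D).\end{cases}$$

For $\zeta$ in any of the discs of Lemma 13, this matrix has positive determinant and singular values in $[1/2,3\Delta/2]$. Write $G_\zeta v=p_\zeta v+q_\zeta\bar v$. The coefficients $p_\zeta$ and $q_\zeta$ are complex-affine in $\zeta$, so Lemma 5 applies to $\nu_\zeta:=q_\zeta/p_\zeta$ with $w_0:=T(1/2)$. Let $g_\zeta$ be the resulting map, and put

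$$F_\zeta:=g_\zeta\circ T.$$

Almost everywhere, $J_{g_\zeta}$ is a nonzero complex multiple of $G_\zeta$, and $J_{F_\zeta}$ is a nonzero complex multiple of $A_\zeta$. In particular, $F_1=T$ and $F_\Delta$ is holomorphic. The first stage is the path $(F_s)_{1\le s\le\Delta}$.

The next lemma shows that the second stage is short.

**Lemma 14** *If $\varphi$ is injective and holomorphic on $\mathbb D$ and $\varphi(0)=0$, then $\operatorname{dist}_X(\varphi_{[0]},\varphi)\le20\log(1/\delta)$.*

**Proof** For fixed $p\in\mathbb D$, the function

$$Q(p,q):=\frac{\varphi'(p)}{\varphi(p)-\varphi(q)}-\frac1{p-q}$$

extends holomorphically to all $q\in\mathbb D$. Let $\rho:=(1-|p|)/2$. If $|q-p|\ge\rho$, then injectivity and Lemma 6, applied to the disc of radius $\rho$ about $p$, give $|\varphi(p)-\varphi(q)|\ge\rho|\varphi'(p)|/4$. Hence $|Q(p,q)|\le10/(1-|p|)$ for such $q$, and the maximum principle extends this bound to all $q$.

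For distinct $x,y\in X$, we obtain

$$\big|\partial_\gamma\log(\varphi_{[\gamma]}(x)-\varphi_{[\gamma]}(y))\big|=|xQ(\gamma x,\gamma y)+yQ(\gamma y,\gamma x)|\le\frac{20(1-\delta)}{1-\gamma(1-\delta)}.$$

Integrating over $0\le\gamma\le1$ gives the statement. ∎

## 5. Analysis of the Decomposition

Subsection 5.1 bounds the amount by which $F_\zeta$ distorts distances. Subsection 5.2 converts this into a bound on the speed, and hence on the depth.

### 5.1 The Distortion Along the Path

The following lemma is the source of the cube root.

**Lemma 15** *If $E\subset\mathbb D$ is open and $T(E)$ has diameter at most $b$, then*

$$\int_E\|J_T\|\lesssim b\Big(\operatorname{len}(\partial E\cap\mathbb D)+\sqrt{\operatorname{area}(E)}\Big)+\sqrt{\kappa b}\,\operatorname{area}(E).$$

**Proof** Let $S\subset E$ be a horizontal segment of length $l$. On a subsegment of length $h\le l$, the average of $\partial_1T$ has norm at most $b/h$, and $\partial_1T$ differs from this average by at most $\kappa h$. Taking $h=\min\{l,\sqrt{b/\kappa}\}$ gives $|\partial_1T|\le b/l+2\sqrt{\kappa b}$ on $S$. Therefore,

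$$\int_S|\partial_1T|\le b+2l\sqrt{\kappa b}.\tag{8}$$

We sum (8) over the components of the section of $E$ at height $t$, and integrate in $t$. Each component either has an endpoint in $\partial E\cap\mathbb D$ or is a whole chord of $\mathbb D$.

The number of points of $\partial E\cap\mathbb D$ at height $t$ has integral at most $\operatorname{len}(\partial E\cap\mathbb D)$, and each such point is an endpoint of at most two components. The chord at height $t$ has length at least $2(1-|t|)$, so the set of heights whose chords lie in $E$ has measure at most $\sqrt{2\operatorname{area}(E)}$.

This proves the required bound for $\int_E|\partial_1T|$. The same argument applies to $\partial_2T$. ∎

For $r>0$ and $1\le s\le\Delta$, write $r_+:=\max\{r,1\}$ and define

$$n(r,s):=\min\Big\{s,\ \frac{\Delta}{s\,r_+^2},\ \frac{\sqrt{\kappa r/s}}{r_+^2}\Big\},\qquad H(s):=\log(2\kappa)+\sum_{j\in\mathbb Z}n(2^j,s).$$

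For the rest of this subsection, fix $s$ and $\zeta$ as in Lemma 13, and omit the subscript $\zeta$ from $A$, $G$, $g$ and $F$.

**Proposition 16** *There is an absolute constant $C$ such that, for all $x,y,y'\in\mathbb D$ with $|x-y|\ge r_0$,*

$$|F(y')-F(x)|\le e^{CH(s)}|F(y)-F(x)|.$$

**Proof** We may assume that the interval

$$\mathcal I:=\big(\log|F(y)-F(x)|,\ \log|F(y')-F(x)|\big)$$

is nonempty, and we must bound its measure. For $u\in\mathcal I$, let

$$\Omega_u:=\{w\in\mathbb C:|g(w)-F(x)|<e^u\},\qquad\Gamma_u:=\partial\Omega_u.$$

These are nested bounded Jordan domains that contain $T(x)$ and $T(y)$ but not $T(y')$. In particular, every $\Gamma_u$ meets the connected set $T(\mathbb D)$.

*Step 1: Length and area.* The map $g^{-1}$ is absolutely continuous on almost every circle about $F(x)$, with its derivative along the circle given by its Jacobian. We discard the exceptional values of $u$. For an open set $V\subset\mathbb C$, define

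$$\ell_V(u):=\int_{\Gamma_u\cap V}|G(w)\,dw|,\qquad\ell(u):=\ell_{\mathbb C}(u).$$

At almost every $\xi$, the matrix $G(g^{-1}(\xi))J_{g^{-1}}(\xi)$ is multiplication by a complex number $\chi(\xi)$. Thus, for almost every $u$, the quantity $\ell_V(u)$ is the integral of $|\chi|$ over the part of the circle $|\xi-F(x)|=e^u$ that lies in $g(V)$. Writing $E:=T^{-1}(V)$, we get

$$\begin{aligned}\int_{\mathcal I}\ell_V(u)^2\,du&\le2\pi\int_{g(V)}|\chi|^2=2\pi\int_V\det G\\&\lesssim\operatorname{area}(V)+s^2\operatorname{area}(E)+s\int_E\|J_T\|.\end{aligned}\tag{9}$$

The first inequality is Cauchy–Schwarz on each circle, and the last follows from (6).

By (5), we have $|Gv|\ge|v|/2$ everywhere and $|Gv|\ge\frac s2|J_T^{-1}v|$ on $T(\mathbb D)$. Hence

$$\operatorname{len}(\Gamma_u)\le2\ell(u),\qquad\operatorname{len}(T^{-1}(\Gamma_u))\le2\ell(u)/s.\tag{10}$$

In particular, $\ell(u)\ge\operatorname{diam}\Omega_u\ge|T(x)-T(y)|\ge r_0$.

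*Step 2: Long curves.* Take $V=\{|w|<2\Delta\}$, and suppose that $\ell(u)\ge\Delta$. Since $T(\mathbb D)\subset\{|w|<\Delta\}$, the curve $\Gamma_u$ either lies in $V$ or crosses the annulus $\Delta<|w|<2\Delta$, on which $G=I$. In both cases, $\ell_V(u)\ge\Delta$. The right side of (9) is $O(\Delta^2)$, so these values of $u$ form a set of measure $O(1)$.

*Step 3: Curves of a given length.* Fix $j\in\mathbb Z$, put $r:=2^j$ and $b:=sr$, and let

$$\mathcal I_j:=\{u\in\mathcal I:b/2<\ell(u)\le b\}.$$

Split $\mathcal I_j$ into two parts, according to whether or not $E_u:=T^{-1}(\Omega_u)$ has area at most $\pi/2$. Choose $u_1<u_2$ in the same part, and take

$$V:=\Omega_{u_2}\setminus\overline{\Omega_{u_1}},\qquad E:=T^{-1}(V).$$

By (10), we have $\operatorname{diam}V\le b$ and $\operatorname{len}(\partial E\cap\mathbb D)\le4r$.

The set $E$ lies in both $E_{u_2}$ and $\mathbb D\setminus E_{u_1}$. Because $u_1$ and $u_2$ belong to the same part, one of these two sets has area at most $\pi/2$. Lemma 7 and (10) then give $\operatorname{area}(E)\lesssim r^2$. Since also $E\subset\mathbb D$,

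$$\operatorname{area}(E)\lesssim r^2/r_+^2.$$

We now bound the last integral in (9) in three ways:

$$\int_E\|J_T\|\lesssim\min\Big\{b^2,\ \ \frac{\Delta r^2}{r_+^2},\ \ br+\frac{r^2\sqrt{\kappa b}}{r_+^2}\Big\}.\tag{11}$$

For the first bound, both singular values of $J_T$ are at least one, so $\|J_T\|\le\det J_T$ and the integral is at most $\operatorname{area}(V)$. The second bound uses $\|J_T\|\le\Delta$. The third is Lemma 15.

Substituting (11) and $b=sr$ shows that the right side of (9) is $O(b^2(1+n(r,s)))$. If $u\in\mathcal I_j\cap(u_1,u_2)$, then $\Gamma_u\subset V$, and so $\ell_V(u)>b/2$. Therefore $\mathcal I_j\cap(u_1,u_2)$ has measure $O(1+n(r,s))$. Letting $u_1$ and $u_2$ approach the infimum and supremum of each part gives the same bound for $\mathcal I_j$.

Finally, the values of $u$ not covered by Step 2 satisfy $r_0\le\ell(u)<\Delta$. They belong to $O(\log2\kappa)$ of the sets $\mathcal I_j$. Summing over these sets shows that $\mathcal I$ has measure $O(H(s))$. ∎

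**Proposition 17** *For all distinct $x,y\in X$,*

$$\Big|\log\frac{|F(x)-F(y)|}{|x-y|}\Big|\lesssim H(s).$$

**Proof** By the normalization of $g$, we have $|F(1/2)-F(0)|=|T(1/2)|\in[1/2,\Delta/2]$. Proposition 16 for this pair gives $1/2\le\operatorname{diam}F(\mathbb D)\le\Delta e^{CH(s)}$. Applying it again to any $x,y\in\mathbb D$ with $|x-y|\ge r_0$ gives

$$\tfrac14e^{-CH(s)}\le|F(x)-F(y)|\le\Delta e^{CH(s)}.\tag{12}$$

This proves the statement for such pairs.

Now let $x\in X$ and $0<|y-x|<r_0$. Put $L:=A(x)$ and $\rho:=s\delta/2$, and define

$$\Phi(\xi):=F(x+L^{-1}\xi)-F(x),\qquad|\xi|<\rho.$$

This is well defined, because (5) gives $|L^{-1}\xi|\le\delta|\xi|/\rho$. By (7), the Jacobian of $\Phi$ is almost everywhere a complex multiple of a matrix within distance $|\xi|/(4\rho)$ of $I$. Its dilatation is therefore at most $1+|\xi|/\rho$.

Let $x':=x+L^{-1}(\rho/2)$. By (5), we have $|x'-x|\ge r_0$ and $|L(y-x)|<\rho/2$. Lemma 8 yields

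$$\frac{|F(y)-F(x)|}{|y-x|}\asymp\frac{|L(y-x)|}{\rho|y-x|}\,|F(x')-F(x)|.$$

The first factor on the right lies in $[1/\delta,3\Delta/\delta]$, and the second satisfies (12). ∎

### 5.2 Bounding the Depth Based on the Distortion

We first handle the targets for which (3) cannot be arranged. They are nearly triangular, and a rescaled straight path suffices.

**Lemma 18** *If $T$ satisfies (2), $\det J_T>0$ and $\|J_T(0)\|\ge16\kappa^3$, then $\operatorname{dist}_{\mathbb D}(T_{[0]},T)\lesssim\log(2\kappa)$.*

**Proof** After rotating the domain and range, we have $J_T(0)=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_1\ge16\kappa^3$ and $\sigma_2\ge1$. Write $T=(T^1,T^2)$. The off-diagonal entries of $J_T$ are at most $\kappa$ in absolute value, and

$$\det J_T\ge\|J_T\|\ge\partial_1T^1\ge2\kappa^2.$$

Hence $\partial_2T^2\ge1-\kappa^2/\partial_1T^1\ge1/2$ everywhere.

Let $D:=\operatorname{diag}(1/\kappa,1)$. Composing with $D^t$ for $0\le t\le1$ joins $T$ to $DT$, and $T_{[0]}$ to $DT_{[0]}$, by paths of length at most $\log\kappa$. It remains to consider the path $D((1-t)T_{[0]}+tT)$.

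Fix $x\ne y$ and put $v:=(x-y)/|x-y|$. The difference of the images of $x$ and $y$, divided by $|x-y|$, has the form

$$\xi(t)=D(J_T(0)v+te),\qquad|e|\le\kappa.$$

In particular, $|\xi'|\le1+|e_2|\le2\kappa$.

If $|v_1|\ge1/(8\kappa)$, then $|\xi_1(t)|\ge\kappa$, and so $|\xi'|\le2|\xi|$.

Otherwise, after possibly exchanging $x$ and $y$, we have $v_2\ge3/4$. Then $\xi_2(0)\ge1/4$ and $\xi_2(1)\ge\frac12\cdot\frac34-\frac18=\frac14$. The function $\xi_2$ is affine with slope $e_2$, so $\xi_2(t)\ge\frac14+|e_2|\min\{t,1-t\}$.

In both cases, $\xi(t)\neq0$ and

$$\frac{|\xi'(t)|}{|\xi(t)|}\le4+\frac{4\kappa}{1+4\kappa\min\{t,1-t\}}.$$

The integral of this bound over $[0,1]$ is $O(\log2\kappa)$. ∎

We can now prove the upper bound that matches Theorem 12.

**Theorem 19** *Let $\kappa\ge1$, $2\le\Delta\le\infty$ and $0<\eta<1$, and let $\Lambda$ be as in (1). Every $T\in\mathcal T_2(\kappa,\Delta)$ satisfies*

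$$\operatorname{dist}_{\mathbb D}(T_{[0]},T)\lesssim\Lambda\qquad\text{and}\qquad d_\eta(T)\lesssim\Lambda/\eta.$$

*In particular, taking $\Delta=\infty$ gives $d_\eta(T)\lesssim\kappa^{1/3}/\eta$.*

**Proof** Since $\Lambda\ge\log2$, the second bound follows from the first and Lemma 4. We will use

$$\log(2\kappa)\log(2N)\lesssim\log^2(2N)\,\log\frac{2\kappa}{N^3}\lesssim\Lambda,\tag{13}$$

which follows from $\log(2\kappa)=\log(2\kappa/N^3)+3\log N$.

Assume (2) and $\det J_T>0$. If $\|J_T(0)\|\ge16\kappa^3$, then Lemma 18 and (13) give the result. Otherwise, $T$ is $17\kappa^3$-Lipschitz. Replacing $\Delta$ by $\min\{\Delta,17\kappa^3\}$ leaves $N$ unchanged and ensures (3). It also ensures that $\Delta\le17N^9$, and hence that $\log\Delta\lesssim\log(2N)$.

*From $T$ to a holomorphic map.* Fix distinct $x,y\in X$ and $s\in[1,\Delta]$. On the disc $|\zeta-s|<s/2$, the function $\zeta\mapsto(F_\zeta(x)-F_\zeta(y))/(x-y)$ is holomorphic and has no zeros. The logarithm of its absolute value is harmonic, and it is $O(H(s))$ by Proposition 17. The gradient estimate for harmonic functions and the Cauchy–Riemann equations give

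$$|\partial_s\log(F_s(x)-F_s(y))|\lesssim H(s)/s.$$

Therefore,

$$\operatorname{dist}_X(T,F_\Delta)\lesssim\log(2\kappa)\log\Delta+\sum_{j\in\mathbb Z}\int_1^\Delta n(2^j,s)\frac{ds}s.\tag{14}$$

For $c,p>0$, we have $\int_0^\infty\min\{s,cs^{-p}\}\,ds/s=(1+1/p)\,c^{1/(1+p)}$. Using this with $p=1$ and $p=1/2$, we obtain

$$\int_1^\Delta n(r,s)\frac{ds}s\le\begin{cases}3\min\{N,(\kappa r)^{1/3}\}&\text{if }r\le1,\\3N/r&\text{if }r\ge1.\end{cases}$$

The terms of (14) with $2^j\ge1$ or $2^j\le N^3/\kappa$ are bounded by geometric series with sum $O(N)$. There are at most $1+\log_2(\kappa/N^3)$ other terms, each at most $3N$. Together with (13), this gives $\operatorname{dist}_X(T,F_\Delta)\lesssim\Lambda$.

*From the holomorphic map to $T_{[0]}$.* Let $\varphi:=F_\Delta$. Lemma 14 gives $\operatorname{dist}_X(\varphi,\varphi_{[0]})\lesssim\log(2\kappa)$. Since $\varphi(1/2)=T(1/2)$, Lemma 6 gives $1/4\le|\varphi'(0)|\le9\Delta/4$. Hence

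$$T_{[0]}\circ\varphi_{[0]}^{-1}=e^{i\alpha}e^{S},$$

where $|\alpha|\le\pi$ and $S$ is symmetric with $\|S\|\le\log(4\Delta)$. The path $e^{it\alpha}e^{tS}\varphi_{[0]}$, $0\le t\le1$, joins $\varphi_{[0]}$ to $T_{[0]}$ with length at most $\pi+\log(4\Delta)$. By (13), we conclude that $\operatorname{dist}_X(T_{[0]},T)\lesssim\Lambda$.

*From $X$ to $\mathbb D$.* Dilating every map of a path at scale $1-\delta$ turns a path on $X$ into a path on $\mathbb D$ with the same speed. Thus $\operatorname{dist}_{\mathbb D}(T_{[0]},T_{[1-\delta]})\lesssim\Lambda$. By (2), we have $\|T-T_{[1-\delta]}\|_{\rm Lip}\le\kappa\delta=1/40$, so the straight path from $T_{[1-\delta]}$ to $T$ has length at most $1/39$. ∎

## 6. Early Exits and the Complexity of a Data Instance

The dilations have a computational purpose. If $h_k=T_{[\gamma]}$, then every instance with $|x|<\gamma R$ can be labeled at level $k$, by $T(x)=\gamma h_k(x/\gamma)$. The next result keeps this feature at no cost in the order of the depth.

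**Corollary 20** *Let $J:=\lfloor\log_2\kappa\rfloor$ and $\gamma_j:=2^{j-J}$ for $0\le j\le J$.*

*(a) Every $T\in\mathcal T_2(\kappa,\infty)$ has an $\eta$-ladder with levels $k_0\le\dots\le k_J$ such that*

$$h_{k_j}=T_{[\gamma_j]}\qquad\text{and}\qquad k_j\lesssim(\gamma_j\kappa)^{1/3}/\eta.$$

*In particular, each instance $x$ is labeled after $O((1+\kappa|x|/R)^{1/3}/\eta)$ levels.*

*(b) There is $T\in\mathcal T_2(\kappa,\infty)$ such that, for every $\eta$-ladder and every $\gamma\in[1/\kappa,1]$, the equality $h_k=T_{[\gamma]}$ implies $k\gtrsim(\gamma\kappa)^{1/3}/\eta$.*

**Proof** (a) The dilation $T_{[\gamma_j]}$ belongs to $\mathcal T_2(\gamma_j\kappa,\infty)$ and has linearization $T_{[0]}$. By Theorem 19, its distance from $T_{[0]}$ is $O((\gamma_j\kappa)^{1/3})$. For $j\ge1$, the triangle inequality gives the same bound for its distance from $T_{[\gamma_{j-1}]}$. We apply Lemma 4 to each consecutive pair in $T_{[0]},T_{[\gamma_0]},\dots,T_{[\gamma_J]}$ and sum a geometric series. For the last claim, the least $j$ with $|x|<\gamma_jR$ satisfies $\gamma_j\kappa\le2(1+\kappa|x|/R)$.

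(b) Write $r=|z|$, and define a diffeomorphism of $\mathbb C$ by

$$S(z):=z\,\omega(r)e^{i\omega(r)},\qquad\omega(r):=(1+r^2)^{1/6}.$$

In orthonormal polar frames, its Jacobian is

$$\begin{pmatrix}\omega+r\omega'&0\\ r\omega\omega'&\omega\end{pmatrix}.$$

Every entry of the inverse matrix is at most one in absolute value, so $S^{-1}$ is $2$-Lipschitz. As a function of $z$, $\omega$ has gradient $O(\omega/(1+r))$ and Hessian $O(\omega/(1+r)^2)$. The second derivatives of $S$ are therefore $O(\omega^3/(1+r))=O(1)$. Thus $J_S$ is $C_0$-Lipschitz for an absolute constant $C_0$.

Let $a:=\kappa/(2C_0)$ and $T(z):=S(az)/a$ on $\mathbb D$. Then $T\in\mathcal T_2(\kappa,\infty)$. Along $(0,1)$, the argument of $T_{[\gamma]}$ increases by $\omega(a\gamma)-1$, which is at least a constant multiple of $(\gamma\kappa)^{1/3}$ when $\gamma\kappa\ge1$. Lemma 11, applied to $T_{[\gamma]}$, gives the statement. ∎

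## 7. Conclusions

We determined the worst-case depth of near-identity ladders for smooth invertible planar targets. Ladders made only of dilations can require a number of levels linear in $M_1M_2R$. The cube root of this quantity is necessary and sufficient for general ladders, and (1) gives the sharp refinement in terms of the distortion. The optimal order is compatible with exact early exits at dyadic scales. Under a uniform bound on the residuals, the worst-case cost of labeling a planar instance therefore grows as the cube root of its norm.

These results have two limitations. First, they concern representation by Lipschitz residuals. We do not bound the number of parameters needed to approximate those residuals, so no improved bound on the statistical risk is claimed. Second, we do not determine the optimal depth for $m\ge3$. Both halves of the argument are specific to the plane: the lower bound uses winding numbers, and the upper bound uses the solvability of the Beltrami equation.
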